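\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Ranked Pseudo-Observations and Minimax Rates\\ for Super Learning with Incomplete Event Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well one can combine $K$ predictors of an incompletely observed outcome when all that is available is an estimator of its marginal mean. The predictors and the conditional mean take values in $[0,1]$, and the loss is quadratic. Suppose the estimator has mean squared error at most $r(\ell)$ on $\ell$ observations from any subgroup defined by covariates, where $r(1)=1$, $r(\ell)$ is nonincreasing and $\ell r(\ell)$ is nondecreasing. We show that, with $r$ known, $n$ validation observations suffice to match the best predictor up to an excess risk of order
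\[
r(n/\log K)+\frac1n\int_0^n r(x)\,dx .
\]
No influence function is needed. For every such $r$, this is the exact worst-case order over observation schemes. A tuning-free version uses a new, ranked, form of split pseudo-observations and loses at most a logarithmic factor. For a known, dominated, covariate-independent mechanism and a convex model, the minimax excess risk has the order of the minimax risk for the marginal mean with $n/\log K$ observations. Under independent right censoring with survival function $G$, the minimax rate for the restricted mean survival time at horizon $\tau$ is $\sup_{t<\tau}(\tau-t)^2\min\{1,\log K/(nG(t))\}$. One algorithm attains it for every $G$, without knowing $G$ and without positivity. The result extends to competing risks and to a bounded number of recurrent events.

\textbf{Keywords:} Censoring, RMST, pseudo-observations, super learner, aggregation, minimax rate.
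\end{abstract}

\section{Introduction}

In follow-up studies, the outcome to be predicted is seldom seen for every subject. A survival time may be right-censored, a sequence of relapses may be cut short, or a disease status may be checked only once. For most of these designs there is a well understood estimator of the \emph{marginal} mean of the outcome, such as the area under the Kaplan--Meier curve for the Restricted Mean Survival Time (RMST). Prediction calls for the \emph{conditional} mean given covariates, and for a way of choosing among the many algorithms that estimate it.

Pseudo-observations are meant to bridge this gap. They convert a marginal estimator into one response per subject (Andersen et al., 2004). Their justification rests on a von Mises expansion, so the estimator must be smooth and the censoring probability must stay away from one (Graw et al., 2009; Jacobsen and Martinussen, 2016; Overgaard et al., 2017). Cwiling, Perduca and Bouaziz (2024) combined them with the super learner of van der Laan et al.\ (2007). They introduced split pseudo-observations and extended the oracle inequality of Dudoit and van der Laan (2005) to them. Their theorem concerns the RMST under independent censoring. It assumes bounded pseudo-observations and a horizon strictly inside the follow-up period. Its version for the true event times has a remainder that vanishes at an unspecified rate. They leave competing risks and recurrent events, among other settings, to future work.

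Other super learners for censored data use inverse probability of censoring weights (van der Laan and Dudoit, 2003; Kele\c{s} et al., 2004; Westling et al., 2024). These also need positivity. Ga\"iffas and Guilloux (2009) and Munch and Gerds (2024) aggregate intensities or observed state probabilities, which are different targets from the conditional mean. With complete bounded data, the optimal cost of combining $K$ candidates is $\log K/n$ (Tsybakov, 2003; Lecu\'e and Rigollet, 2014). To our knowledge, the optimal cost was not known for a general incomplete-data design, or even for a general right-censoring distribution.

In this work we show that a marginal estimator is all that is needed, provided that it is accurate in every subgroup defined by covariates, and we determine the cost. Section~\ref{sec:pobs} introduces \emph{ranked pseudo-observations}, whose analysis involves no expansion of the estimator. Section~\ref{sec:sl} builds a tuning-free super learner from them (Theorem~\ref{thm:ranked}). It then gives the main result, Theorem~\ref{thm:sharp}: when the marginal error is $r$, the worst-case cost over observation schemes is $r(n/\log K)+n^{-1}\int_0^n r$. The second term is a cost of not knowing the observation mechanism. It disappears when the mechanism is known and dominated (Theorem~\ref{thm:known}). Section~\ref{sec:app} gives the minimax rate for every independent right-censoring distribution, known or not (Theorem~\ref{thm:km}), and treats current status data. The proofs are in Section~\ref{sec:proofs}.

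Several tools are borrowed. Our weights are a pairwise form of $Q$-aggregation (Dai et al., 2012; Lecu\'e and Rigollet, 2014). We compare candidates by medians of means, as Lugosi and Mendelson (2020) and Mendelson (2019) do for heavy-tailed complete data. The intersection of confidence intervals in Algorithm~\ref{algo:sharp} comes from Devroye et al.\ (2016). The marginal part of Theorem~\ref{thm:known} is the theory of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). One lower bound uses the secret sharing scheme of Shamir (1979).

\section{Pseudo-observations}\label{sec:pobs}

We observe i.i.d.\ copies of $O=(X,Z)$, where $Z\in\mathbb R^d$ is a covariate vector and $X$ is the recorded part of an event history. The outcome $Y$ is integrable and need not be observed. After rescaling, we suppose that $\psi^*(Z)=\E[Y\mid Z]$ lies in $[0,1]$. We write $\|f\|^2=\E[f(Z)^2]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

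A \emph{marginal estimator} $\hat\theta$ maps any finite sample of observations to a number. We take it to be symmetric and $[0,1]$-valued, since symmetrizing and clipping do not increase its mean squared error. A \emph{subgroup} is obtained by keeping each subject with probability $v(Z)$, where $v$ is a $[0,1]$-valued function with $\E v(Z)>0$. Its mean outcome is $\theta_v=\E[v(Z)Y]/\E[v(Z)]$.

A \emph{rate function} is a nonincreasing function $r$ on $(0,\infty)$, equal to $1$ on $(0,1]$, such that $xr(x)$ is nondecreasing. Thus $r(x)\ge\min(1,1/x)$ and $r(x/a)\le a\,r(x)$ for $a\ge1$. The average
\[
\bar r(x)=\frac1x\int_0^x r(s)\,ds
\]
is also a rate function, and $r(x)\le\bar r(x)\le(1+\log x)\,r(x)$ for $x\ge 1$. If $r(x)=x^{-\gamma}$ for $x\geq 1$, with $0<\gamma<1$, then $\bar r\le r/(1-\gamma)$.

\begin{assumption}[Marginal accuracy]\label{ass}
There is a rate function $r$ such that, for every subgroup $v$ and every $\ell\ge1$, the estimator computed on $\ell$ i.i.d.\ observations from that subgroup satisfies $\E(\hat\theta-\theta_v)^2\le r(\ell)$.
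\end{assumption}

If censoring is independent of the covariates and the event history, a subgroup is a new population under the same censoring. A bound on the error of $\hat\theta$ that is uniform over populations then implies Assumption~\ref{ass}. The assumption itself also allows covariate-dependent censoring and estimators that use $Z$.

Assumption~\ref{ass} says nothing useful about standard pseudo-observations. For example, adding $(-1)^\ell\ell^{-1/2}$ to a sample mean preserves its rate, but shifts every standard pseudo-observation by an amount of order $\sqrt\ell$. We therefore change the construction. A split pseudo-observation measures the effect of adding one subject to a reference set. We let the reference set depend on the comparison that is to be made.

Consider $m$ observations and a function $f$ with values in $[-1,1]$. It will be the difference between two candidates. Rank the subjects with $f(Z_i)>0$ by decreasing $f(Z_i)$, breaking ties by index. Let $\hat\theta_\ell$ be the estimator computed on the first $\ell$ of them. The \emph{ranked pseudo-observation} of the subject of rank $\ell$ is
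\begin{equation}\label{eq:ranked}
\Gamma^f_{(\ell)}=\ell\,\hat\theta_\ell-(\ell-1)\,\hat\theta_{\ell-1},
\end{equation}
where the second term is zero for $\ell=1$. The subjects with $f(Z_i)<0$ are treated separately in the same way, by decreasing $|f(Z_i)|$. We set $\Gamma_i^f=0$ if $f(Z_i)=0$.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, for every $m\ge1$ and every $f$ with values in $[-1,1]$,
\[
\E\Big(\frac1m\sum_{i=1}^m f(Z_i)\Gamma_i^f-\E[f(Z)Y]\Big)^2\le 36\,\|f\|^2\,\bar r(m).
\]
\end{proposition}

A single $\Gamma_i^f$ may be far from unbiased. The bound holds because the sum of the pseudo-observations telescopes over each level set of $f$.

\section{Super Learner}\label{sec:sl}

Let $\psi_1,\dots,\psi_K$, $K\ge2$, be candidate predictors with values in $[0,1]$. They are trained on separate data and treated as fixed. From a validation sample of size $n$ we build a predictor $\hat\psi$. Its \emph{regret} is
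\[
\Reg(\hat\psi)=\E\|\hat\psi-\psi^*\|^2-\min_{k}\|\psi_k-\psi^*\|^2 .
\]
A bound on the regret is an oracle inequality with leading constant one. No candidate is assumed to be close to $\psi^*$.

The outcome enters the comparison of two candidates only through $c_{jk}=\E[(\psi_j-\psi_k)(Z)Y]$. Suppose we have estimates $\hat c_{jk}$ for $j<k$, and set $\hat c_{kj}=-\hat c_{jk}$ and $\hat c_{kk}=0$. For a probability vector $\pi$, let $\psi_\pi=\sum_j\pi_j\psi_j$ and
\begin{equation}\label{eq:program}
\Phi_k(\pi)=\|\psi_\pi\|_n^2-\|\psi_k\|_n^2-2\sum_j\pi_j\hat c_{jk}+\frac12\sum_j\pi_j\|\psi_j-\psi_k\|_n^2,
\end{equation}
where $\|\cdot\|_n$ is the empirical norm on the validation covariates. All our super learners return $\psi_{\hat\pi}$, where $\hat\pi$ minimizes the convex function $\max_k\Phi_k$. They differ only in the estimates $\hat c_{jk}$.

\subsection{Super learner on ranked pseudo-observations}

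\begin{algo}[Ranked pseudo-observations-based super learner]\label{algo:ranked}\
\begin{enumerate}
\item Form $L=2\lceil\log_2K\rceil+1$ disjoint blocks of size $m=\lfloor n/L\rfloor$. If $m=0$, return $\psi_1$.
\item For each pair $j<k$, put $f=\psi_j-\psi_k$. In each block, compute the pseudo-observations~\eqref{eq:ranked} and the average $m^{-1}\sum_i f(Z_i)\Gamma_i^f$.
\item Let $\hat c_{jk}$ be the median of these $L$ averages, and return $\psi_{\hat\pi}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:ranked}
Under Assumption~\ref{ass}, Algorithm~\ref{algo:ranked} satisfies $\Reg(\hat\psi)\lesssim\bar r(n/\log K)$ for all $n\ge1$ and $K\ge2$.
\end{theorem}

The algorithm does not use $r$, so it adapts to the accuracy that $\hat\theta$ has under the true distribution.

The usual variants follow at once. In $V$-fold cross-validation, one trains the candidates outside each fold, runs the algorithm on that fold, and averages the $V$ outputs. By convexity, the risk exceeds the fold-averaged risk of the best trained candidate by at most a constant times $\bar r(\lfloor n/V\rfloor/\log K)$. To compete with the best convex combination, one takes as candidates the $K^q$ averages of $q$ of the $\psi_k$. Sampling $q$ indices from the optimal weights shows that this adds at most $1/(4q)$ to the risk, while $\log K$ becomes $q\log K$.

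\subsection{The minimax cost of super learning}

When $r$ is known, the average $\bar r$ can be evaluated at $n$ rather than at $n/\log K$. We first make the marginal estimator accurate at all confidence levels simultaneously.

Take a sample of size $N$. For $1\le t\le N$, let $M_t$ be a median of the values of $\hat\theta$ on $t$ disjoint blocks of size $\lfloor N/t\rfloor$, and put
\[
I_t=\big[M_t-8\sqrt{r(N/t)},\;M_t+8\sqrt{r(N/t)}\big].
\]
Set $I_t=[0,1]$ for $t>N$. Let $\check\theta$ be the midpoint of $\bigcap_{s\ge t}I_s$, for the smallest $t$ at which this intersection is nonempty.

\begin{algo}[Super learner for a known rate function]\label{algo:sharp}\
\begin{enumerate}
\item For each pair $j<k$, put $f=\psi_j-\psi_k$. Independently for each $i$, round $f(Z_i)$ at random to one of its two neighbors in $\{\pm1,\pm\frac12,\pm\frac14,\dots\}$, preserving its expectation. Leave zeros and exact signed powers of two unchanged. Call the result $\tilde f_i$.
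\item For each nonzero value $a$ that occurs, compute $\check\theta_a$ on the $N_a$ subjects with $\tilde f_i=a$.
\item Set $\hat c_{jk}=n^{-1}\sum_a aN_a\check\theta_a$, and return $\psi_{\hat\pi}$.
\end{enumerate}
\end{algo}

To state lower bounds, we define an \emph{observation scheme}. It consists of three objects:
\begin{itemize}
\item a set $\mathcal F$ of laws of a full history $X^*$, closed under mixtures;
\item an outcome $Y=y(X^*)$, with $\theta(F)=\int y\,dF\in[0,1]$ for all $F\in\mathcal F$;
\item a set $\mathcal Q$ of Markov kernels from $X^*$ to $X$, the possible observation mechanisms.
\end{itemize}
In the corresponding model, the law of $Z$ is arbitrary and the law of $X^*$ given $Z$ belongs to $\mathcal F$. Given $(X^*,Z)$, the record $X$ is drawn from $Q(\cdot\mid X^*)$, for some $Q\in\mathcal Q$. We write $QF$ for the law of $X$ when $X^*\sim F$. The \emph{minimax regret} of the scheme is
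\[
\mathcal R(n,K)=\inf_{\hat\psi}\ \sup\ \Reg(\hat\psi).
\]
The supremum is over the model and over the candidates, which are given to the procedure.

The scheme \emph{has rate $r$} if some estimator of $\theta(F)$, based on $\ell$ draws from $QF$, has mean squared error at most $r(\ell)$ for all $\ell$, $F$ and $Q$. Assumption~\ref{ass} then holds throughout the model.

\begin{theorem}\label{thm:sharp}
Let $r$ be a rate function and let $n,K\ge2$.
\begin{description}
\item[Upper bound.] Under Assumption~\ref{ass}, Algorithm~\ref{algo:sharp} satisfies
\[
\Reg(\hat\psi)\lesssim r(n/\log K)+\bar r(n).
\]
\item[Lower bound.] There is an observation scheme with rate $r$ for which
\[
\mathcal R(n,K)\gtrsim r(n/\log K)+\bar r(n).
\]
\end{description}
\end{theorem}

For a marginal error of order $\ell^{-\gamma}$ with $0<\gamma<1$, the worst-case regret is therefore of order $(\log K/n)^\gamma$, for $K\le e^n$. For the parametric error $1/\ell$ it is of order $\log(nK)/n$. Root-$n$ estimation in every subgroup thus does not imply the complete-data rate $\log K/n$, even for two candidates. The scheme that shows this is artificial, and its mechanism is unknown. The next result shows that this cannot happen for a known, dominated mechanism.

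\subsection{Known observation mechanism}

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For a mechanism $Q$, define the modulus
\[
\omega_Q(\varepsilon)=\sup\{\theta(F_1)-\theta(F_0):\ F_0,F_1\in\mathcal F,\ H^2(QF_0,QF_1)\le\varepsilon\}.
\]
Let $r^*(\ell)$ be the minimax mean squared error for $\theta(F)$ from $\ell$ draws from $QF$.

\begin{theorem}\label{thm:known}
Consider a scheme with $\mathcal Q=\{Q\}$, in which the laws $QF$ are dominated by one probability measure. Rescale the outcome so that $\inf_F\theta(F)=0$ and $\sup_F\theta(F)=1$. Then, for $2\le K\le e^n$,
\[
\mathcal R(n,K)\asymp\omega_Q\Big(\frac{\log K}{n}\Big)^2\asymp r^*\big(\lfloor n/\log K\rfloor\big).
\]
The rate is attained by Algorithm~\ref{algo:ranked} with $\Gamma_i^f$ replaced by $\phi(X_i)$, for a function $\phi$ that depends only on the scheme and on $m$.
\end{theorem}

In each such scheme, super learning with $K$ candidates is as hard as estimating one mean from $n/\log K$ observations. A single transformed response per subject, computed without covariates, is rate-optimal.

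\section{Applications to event histories}\label{sec:app}

\subsection{Right-censored data}

Let $T^*\in[0,\infty]$ be an event time. Let $C$ be a censoring time, independent of $(T^*,Y,Z)$, with $G(t)=\Prob(C\ge t)$. We observe $T=T^*\wedge C$, $\delta=\ind{T^*\le C}$, $\delta Y$ and $Z$. Suppose that
\[
0\le Y\le w(T^*),
\]
for a measurable function $w:[0,\infty]\to[0,1]$ with $\sup w=1$ and $w(\infty)=0$. For the RMST, $Y=w(T^*)=(1-T^*/\tau)_+$ is the fraction of $[0,\tau]$ that is lost. With competing risks, $Y$ is $w(T^*)$ times the indicator of the cause of interest. The choice $w(t)=\ind{t\le\tau}$ gives a cumulative incidence. Define the rate function
\[
\rho_G(x)=\sup_t\ w(t)^2\min\Big\{1,\frac1{xG(t)}\Big\},
\]
with $1/0=\infty$.

Within a block, sort the observed times, placing events before censorings at ties. Let $R_j$ be the number of subjects at or after position $j$ in this order. We use the responses
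\begin{equation}\label{eq:km}
\Gamma_i=\frac{\delta_iY_i}{\hat G(T_i)},\qquad \hat G(t)=\prod_{j:\ \delta_j=0,\ T_j<t}\Big(1-\frac1{R_j}\Big),
\end{equation}
with $\Gamma_i=0$ if $\delta_i=0$. These are the synthetic responses of Koul et al.\ (1981), with the Kaplan--Meier weights of Stute (1995). For the RMST they are applied to the time lost rather than to the time survived. The weights are not truncated.

\begin{theorem}\label{thm:km}
In this model, let $n\ge1$ and $K\ge2$.
\begin{description}
\item[Upper bound.] For every $G$, Algorithm~\ref{algo:ranked} with $\Gamma_i^f$ replaced by~\eqref{eq:km} satisfies
\[
\Reg(\hat\psi)\lesssim\rho_G(n/\log K).
\]
\item[Lower bound.] For every $G$ and every procedure, even one that knows $G$, there are candidates and a law with $Y=w(T^*)$ such that $\Reg(\hat\psi)\gtrsim\rho_G(n/\log K)$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor}
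For the RMST under independent censoring, with candidates in $[0,\tau]$, the minimax regret in the original time units is of order
\[
\sup_{0\le t<\tau}\ (\tau-t)^2\min\Big\{1,\frac{\log K}{nG(t)}\Big\}.
\]
For fixed $G$ and $\tau$, it has the uncensored order $\log K/n$ as $n/\log K\to\infty$ if and only if $\sup_{t<\tau}(\tau-t)^2/G(t)<\infty$. If $G(t)=(1-t/\tau)^a$ on $[0,\tau]$, with $a>0$, and $K\le e^n$, it is of order $\tau^2(\log K/n)^{\min(1,2/a)}$.
\end{corollary}

The horizon therefore need not lie strictly inside the follow-up period. If censoring is uniform on $[0,\tau]$, nobody is followed up to $\tau$, yet the uncensored rate is attained. For a cumulative incidence at $\tau$, by contrast, the rate is $\min\{1,\log K/(nG(\tau))\}$, and positivity is necessary.

Recurrent events are covered as well. Suppose that each subject has at most $B$ events, at times $T^{(1)}\le\dots\le T^{(B)}$, with $T^{(b)}=\infty$ for an event that never occurs. No event occurs after a terminal time $D$, and $C$ is independent of the history and of $Z$. Let $Y=B^{-1}\sum_b w(T^{(b)})$. For each $b$, compute~\eqref{eq:km} with event time $T^{(b)}\wedge D$ and outcome $w(T^{(b)})$, and average the $B$ responses. Both bounds of Theorem~\ref{thm:km} then hold, the lower one with a constant depending on $B$.

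\subsection{Current status data}

Here we observe only $Z$, an inspection time $U$ and $\ind{T^*\le U}$. Suppose that $U$ is independent of $(T^*,Z)$, with an unknown density on $[0,1]$ bounded above and away from zero. Suppose also that the conditional distribution functions of $T^*$ are $1$-Lipschitz on $[0,1]$. Let $Y=\ind{T^*\le t_0}$, with $0<t_0<1$. The mean of $Y$ is not estimable at the root-$n$ rate, so no argument based on an influence function applies.

The average status among the inspections within $\ell^{-1/3}$ of $t_0$ (set to $1/2$ if there are none) has mean squared error $O(\ell^{-2/3})$ in every subgroup. Theorem~\ref{thm:ranked} gives regret $O((\log K/n)^{2/3})$.

This rate is optimal. Add to the distribution function $1/4+t/2$ a tent at $t_0$ of half-width $h$ and height $h/4$. The observed law changes by $H^2=O(h^3)$. Hence $\omega_Q(\varepsilon)\gtrsim\varepsilon^{1/3}$ for $\varepsilon\le1$, and Lemma~\ref{lem:lower} below gives the matching lower bound for $K\le e^n$. In this example the constants depend on $t_0$ and on the density bounds.

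\section{Conclusion}

Pseudo-observations are built on the idea that a good marginal estimator should lead to a good regression method. For super learning under quadratic loss, this idea is correct whenever the estimator is accurate in every subgroup. The worst-case cost is $r(n/\log K)+\bar r(n)$. For independent right censoring the optimal cost is explicit, and it is reached without tuning or positivity.

The results have limits. They concern the algorithms defined here, not least squares on standard pseudo-observations. With $V$ folds, they apply to the average of the fold-specific predictors, not to a refit on the full sample. Algorithm~\ref{algo:sharp} needs $r$, and we do not know whether its bound can be reached without it. Left truncation is not covered, because it changes the law of the sampled covariates. Finally, the constants have not been optimized, and the numerical performance of the algorithms remains to be studied.

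\section{Technical Results}\label{sec:proofs}

We write $d_{jk}=\|\psi_j-\psi_k\|$ and $\chi(x)=xr(x)$. We denote by $P_n$ and $P$ the empirical and true expectations. The regret is at most $1$, so the upper bounds are trivial when $n<L$. Otherwise $m\asymp n/\log K$, and $\log K/n\le r(n/\log K)$ for every rate function $r$.

\begin{lemma}\label{lem:bern}
Let $g_1,\dots,g_M$ be functions of one (possibly randomized) observation, with $|g_j|\le2$ and $Pg_j^2\le4d_j^2$. For $0<\eta\le1$,
\[
\E\max_j\big(|(P_n-P)g_j|-\eta d_j^2\big)_+\le\frac{4\log(2M+1)}{n\eta}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\eta/4$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{\pm\lambda(g_j-Pg_j)}\le e^{\lambda^2Pg_j^2}\le e^{\lambda\eta d_j^2}$. Thus $\E\exp\{n\lambda(\pm(P_n-P)g_j-\eta d_j^2)\}\le1$. Bound the exponential of the maximum by a sum of $2M+1$ terms, and apply Jensen's inequality.
\end{proof}

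\begin{lemma}\label{lem:agg}
Let $\Xi=\max_{j,k}\big(|\hat c_{jk}-c_{jk}|-d_{jk}^2/32\big)$. Then $\Reg(\psi_{\hat\pi})\lesssim\E\Xi+\log K/n$.
\end{lemma}

\begin{proof}
Fix $k$ and put
\[
S=\sum_j\pi_jd_{jk}^2,\qquad V=\frac12\sum_{j,j'}\pi_j\pi_{j'}d_{jj'}^2 .
\]
Let $\hat S$ and $\hat V$ be their empirical versions. We have $\|\psi_\pi\|^2=\sum_j\pi_j\|\psi_j\|^2-V$, and likewise for $\|\cdot\|_n$. Moreover $S=V+\|\psi_\pi-\psi_k\|^2\ge V$.

The function $(\pi,\sigma)\mapsto\sum_k\sigma_k\Phi_k(\pi)$ is convex in $\pi$ and linear in $\sigma$. It vanishes at $\pi=\sigma$, by the identity above and the antisymmetry of $\hat c$. The minimax theorem gives $\max_k\Phi_k(\hat\pi)\le0$.

Define
\begin{align*}
\xi_1&=\max_{j,k}\big(|(P_n-P)(\psi_j-\psi_k)^2|-d_{jk}^2/4\big),\\
\xi_2&=\max_{j,k}\big(|(P_n-P)(\psi_j^2-\psi_k^2)|-d_{jk}^2/16\big).
\end{align*}
Both are nonnegative, and $\E(\xi_1+\xi_2)\lesssim\log K/n$ by Lemma~\ref{lem:bern}. We have $\hat V\le\frac54V+\xi_1/2$ and $\hat S\ge\frac34S-\xi_1$. Therefore
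\begin{align*}
\|\psi_\pi-\psi^*\|^2-\|\psi_k-\psi^*\|^2
&=\sum_j\pi_j\big(\|\psi_j\|^2-\|\psi_k\|^2-2c_{jk}\big)-V\\
&\le\Phi_k(\pi)+\tfrac18S+\xi_2+2\Xi+\hat V-V-\tfrac12\hat S\\
&\le\Phi_k(\pi)+\tfrac14(V-S)+\xi_1+\xi_2+2\Xi .
\end{align*}
Take $\pi=\hat\pi$, and let $k$ be the best candidate.
\end{proof}

\begin{lemma}\label{lem:mom}
In Algorithm~\ref{algo:ranked}, suppose that each block average estimates $c_{jk}$ with mean squared error at most $\varepsilon^2d_{jk}^2$. Then $\Reg(\hat\psi)\lesssim\varepsilon^2+\log K/n$.
\end{lemma}

\begin{proof}
Let $\zeta=\max_{j,k}|\hat c_{jk}-c_{jk}|/d_{jk}$, with $0/0=0$, and let $t\ge1$. A block errs by more than $t\varepsilon d_{jk}$ with probability at most $t^{-2}$. The median can do so only if more than half of the independent blocks do. Since $K^2\le2^L$,
\[
\Prob(\zeta>t\varepsilon)\le K^22^Lt^{-L}\le(4/t)^L .
\]
As $L\ge3$, this gives $\E\zeta^2\le48\varepsilon^2$. Finally $\Xi\le8\zeta^2$, and Lemma~\ref{lem:agg} applies.
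\end{proof}

\begin{lemma}\label{lem:lower}
For every scheme and every $Q\in\mathcal Q$, we have $\mathcal R(n,K)\gtrsim\omega_Q(\log K/n)^2$. Likewise $r^*(\ell)\gtrsim\omega_Q(1/\ell)^2$.
\end{lemma}

\begin{proof}
Since $H^2$ is convex, moving $F_1$ towards $F_0$ shows that
\begin{equation}\label{eq:double}
\omega_Q(a\varepsilon)\le a\,\omega_Q(\varepsilon)\qquad\text{for }a\ge1 .
\end{equation}
Let $J=\lfloor\log_2K\rfloor$. Take $F_0,F_1$ with $H^2(QF_0,QF_1)\le J/(4n)$, and put $\Delta=\theta(F_1)-\theta(F_0)$. Let $Z$ be uniform on $\{1,\dots,J\}$. For $b\in\{0,1\}^J$, give $X^*$ the law $F_{b_z}$ when $Z=z$. Take the $2^J$ regression functions as candidates, with repetitions if $K>2^J$. The best candidate then has zero error.

Changing one coordinate of $b$ changes the law of the sample by $H^2\le1/4$, hence by at most $1/2$ in total variation. For two laws at total variation distance $\mathrm{TV}$, with targets at distance $\Delta$, every estimator has average squared error at least
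\begin{equation}\label{eq:two}
(1-\mathrm{TV})\,\Delta^2/4 .
\end{equation}
Applying this to each coordinate and averaging over $b$ gives regret at least $\Delta^2/8$. Conclude with~\eqref{eq:double}. The bound on $r^*$ is the case $J=1$ of the same argument.
\end{proof}

\subsection{Proof of Proposition~\ref{prop} and Theorem~\ref{thm:ranked}}

Suppose first that $f\ge0$. For $u\ge0$, consider the subgroup $\{f(Z)>u\}$. Let $p_u$ be its probability, $\theta_u$ its mean outcome, $N_u$ its size in the sample, and $\hat\theta_u$ the estimator computed on it. Set $\theta_u=0$ if $p_u=0$. The pseudo-observations of this subgroup sum to $N_u\hat\theta_u$. Also $\E[f(Z)Y]=\int_0^1p_u\theta_u\,du$. Hence
\begin{equation}\label{eq:layer}
\frac1m\sum_if(Z_i)\Gamma_i^f-\E[f(Z)Y]
=\int_0^1\Big(\frac{N_u}m-p_u\Big)\theta_u\,du+\frac1m\int_0^1N_u(\hat\theta_u-\theta_u)\,du .
\end{equation}
The first term is the centered empirical mean of $\int_0^{f(Z)}\theta_u\,du$, which lies in $[0,f(Z)]$. Its $L^2$ norm is at most $\|f\|/\sqrt m$.

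Split the second term at $u_0=\inf\{u\ge0:p_u\le1/m\}$. The part above $u_0$ is bounded in absolute value by $m^{-1}\sum_i(f(Z_i)-u_0)_+$. Since $p_{u_0}\le1/m$, its second moment is at most $\|f\|^2/m+p_{u_0}\|f\|^2\le2\|f\|^2/m$.

For $u<u_0$, put $x=mp_u>1$. Given membership in the subgroup, its observations are i.i.d. Assumption~\ref{ass} and the inequality $\chi(N)\le\chi(x)(1+N/x)$ give
\[
\E[N_u^2(\hat\theta_u-\theta_u)^2]\le\E[N_u\chi(N_u)]\le\chi(x)(2x+1)\le3x^2r(x).
\]
Let $f^\downarrow(s)=\int_0^1\ind{p_u>s}\,du$ be the decreasing rearrangement of $f(Z)$. By Minkowski's inequality and the monotonicity of $r$, the part below $u_0$ has $L^2$ norm at most
\[
\sqrt3\int_0^1p_u\sqrt{r(mp_u)}\,du
\le\sqrt3\int_0^1f^\downarrow(s)\sqrt{r(ms)}\,ds
\le\sqrt3\,\|f\|\sqrt{\bar r(m)} .
\]
As $\bar r(m)\ge1/m$, the $L^2$ norm of~\eqref{eq:layer} is at most $(1+\sqrt2+\sqrt3)\|f\|\sqrt{\bar r(m)}$.

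For general $f$, apply this to $f_+$ and $f_-$, and use $\|f_+\|+\|f_-\|\le\sqrt2\|f\|$. This proves Proposition~\ref{prop}. Theorem~\ref{thm:ranked} follows from Lemma~\ref{lem:mom}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{The estimator $\check\theta$.}
Take $N$ observations from a subgroup with mean $\theta$, and let $t\le N$. Each of the $t$ blocks has mean squared error at most $2r(N/t)$, so it errs by more than $8\sqrt{r(N/t)}$ with probability at most $1/32$. Hence $\Prob(\theta\notin I_t)\le2^t32^{-t/2}\le e^{-t}$.

Let $\nu=1+\max\{t:\theta\notin I_t\}$, with $\nu=1$ if there is no such $t$. Both $\theta$ and $\check\theta$ belong to $I_\nu$. Moreover $\Prob(\nu=t+1)\le e^{-t}$ for $t\ge1$, which gives $\E e^{\nu/2}\le e^{3/2}$. By Jensen's inequality,
\begin{equation}\label{eq:lepski}
|\check\theta-\theta|\le16\sqrt{r(N/\nu)},\qquad \E e^{\lambda\nu}\le e^{3\lambda}\quad\text{for }0\le\lambda\le\tfrac12 .
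\end{equation}

\paragraph{Upper bound.}
Fix $f=\psi_j-\psi_k$, and note that $|\tilde f_i|\le2|f(Z_i)|$. Given $(\tilde f_i)_{i\le n}$, the groups $\{i:\tilde f_i=a\}$ are independent i.i.d.\ samples from the subgroups $v_a(z)=\Prob(\tilde f=a\mid Z=z)$. Let $\theta_a$ be their means. Let $\nu_a$ be the variables in~\eqref{eq:lepski}, which are conditionally independent. Since $c_{jk}=\E[\tilde fY]=\E[\tilde f\theta_{\tilde f}]$,
\begin{equation}\label{eq:dec}
|\hat c_{jk}-c_{jk}|\le|(P_n-P)(\tilde f\theta_{\tilde f})|+\frac{16}n\sum_a|a|N_a\sqrt{r(N_a/\nu_a)} .
\end{equation}
By Lemma~\ref{lem:bern}, the first term is at most $d_{jk}^2/64+\xi_3$ for all pairs, where $\E\xi_3\lesssim\log K/n$.

For the second term, put $a$ in class $s$ if $2^s\le N_a<2^{s+1}$, so that $0\le s\le\log_2n$. Let $a_s$ be the largest $|a|$ in class $s$, and let $\kappa_a=|a|/a_s$. The values $a$ are signed powers of two, so the $\kappa_a$ sum to at most $4$ in each class. Therefore
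\[
\sum_s\sum_{a\text{ in class }s}\kappa_aa_s^2N_a\le8\sum_aa^2N_a\le32\,n\|f\|_n^2 .
\]
Put $W_{jk}=\sum_a\kappa_aN_a\,r(N_a/\nu_a)$. By the Cauchy--Schwarz inequality, the second term in~\eqref{eq:dec} is at most
\[
16\sqrt{32}\,\|f\|_n\sqrt{W_{jk}/n}\le\frac{\|f\|_n^2}{80}+\frac{A\,W_{jk}}n\le\frac{d_{jk}^2}{64}+\xi_1+\frac{A\,W_{jk}}n ,
\]
where $A$ is an absolute constant and $\xi_1$ is as in Lemma~\ref{lem:agg}. Thus
\begin{equation}\label{eq:xi}
\Xi\le\xi_1+\xi_3+A\max_{j<k}W_{jk}/n .
\end{equation}

Let $x=n/\log K$. Distinguishing the cases $N/\nu\le x$ and $N/\nu>x$ gives
\[
N\,r(N/\nu)\le\nu\min\{\chi(N),\chi(x)\}+N\,r(x).
\]
Hence $W_{jk}\le nr(x)+\sum_a\beta_a\nu_a$, where $\beta_a=\kappa_a\min\{\chi(N_a),\chi(x)\}\le\chi(x)$. Since $\chi(2^s)\le2\int_{2^{s-1}}^{2^s}r$,
\[
\sum_a\beta_a\le4\sum_{s}\chi(2^{s+1})\le8\sum_{s}\chi(2^s)\le16\,n\bar r(n).
\]
By~\eqref{eq:lepski} and conditional independence,
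\[
\E\exp\Big\{\frac{\sum_a\beta_a\nu_a-48\,n\bar r(n)}{2\chi(x)}\Big\}\le1 .
\]
Sum over the pairs, apply Jensen's inequality, and use $\chi(x)\log K=nr(x)$. This gives
\[
\E\max_{j<k}W_{jk}\le5\,nr(x)+48\,n\bar r(n).
\]
The upper bound follows from~\eqref{eq:xi} and Lemma~\ref{lem:agg}.

\paragraph{Lower bound.}
We give one scheme for each term; the scheme with the larger bound proves the claim. In both, $X^*=(h,b)$ consists of a type $h\in\{0,1,2,\dots\}$ and a bit $b$. The set $\mathcal F$ contains all laws, and $Y=\alpha b\sqrt{r(2^h)}$ with $\alpha=1/13$.

\emph{First scheme.} The type is always observed, and the bit is revealed with probability $2^{-h}$. On $\ell$ observations, average $2^hY\ind{\text{bit revealed},\,2^h\le\ell}$. The squared bias is at most $\alpha^2r(\ell)$. The variance is at most $\alpha^2\max_{2^h\le\ell}\chi(2^h)/\ell\le\alpha^2r(\ell)$. So the scheme has rate $r$.

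The point masses at $(h,0)$ and $(h,1)$ give observed laws with $H^2=2^{1-h}$. Let $h\ge0$ be the smallest integer with $2^{1-h}\le\log K/n$. Then $r(2^h)\ge r(n/\log K)/4$, and Lemma~\ref{lem:lower} gives $\mathcal R(n,K)\gtrsim r(n/\log K)$.

\emph{Second scheme.} A mechanism is a sequence $(q_h)_{h\ge0}$, where $q_h$ is a polynomial of degree less than $2^h$ over the field with $2^{h+2}$ elements. All sequences are allowed. A subject $(h,b)$ is recorded as
\[
X=\big(h,\ u,\ q_h(u),\ b+q_h(0)\big),
\]
where $u$ is a uniformly drawn nonzero element of that field.

Once $2^h$ distinct values of $u$ have been seen for type $h$, interpolation reveals $q_h$, and with it all the bits of that type. Let $D_h$ be the number of draws of $u$ that this requires. It is a sum of $2^h$ geometric variables with success probabilities at least $1/2$, so $(\E D_h^2)^{1/2}\le3\cdot2^h$.

On $\ell$ observations, use the sample mean of $Y$ with the undecoded outcomes replaced by zero. Fewer than $D_h$ subjects of type $h$ are undecoded, and types with $2^h>\ell$ have $Y\le\alpha\sqrt{r(\ell)}$. For $2^h\le\ell$ we have $r(2^h)\le r(\ell)\ell/2^h$. The root mean squared error is therefore at most
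\[
\frac{\alpha}{\sqrt\ell}+\alpha\sqrt{r(\ell)}+\frac{3\alpha}\ell\sum_{2^h\le\ell}2^h\sqrt{r(2^h)}
\le\alpha\sqrt{r(\ell)}\Big(2+3\sum_{2^h\le\ell}\sqrt{2^h/\ell}\Big)\le\sqrt{r(\ell)} .
\]
So this scheme also has rate $r$.

Now let $J=\lfloor\log_2n\rfloor$. Let $Z=h$ with probability $2^h/(8n)$ for $1\le h\le J$, and $Z=0$ otherwise. Under hypothesis $b\in\{0,1\}$, set $X^*=(Z,b)$ if $Z\ge1$, and $X^*=(0,0)$ if $Z=0$. Take the two regression functions as candidates, with repetitions if $K>2$. Their squared distance is
\[
\frac{\alpha^2}{8n}\sum_{h=1}^J\chi(2^h)\ge\frac{\alpha^2}{24}\,\bar r(n),
\]
because $\int_0^nr\le2+\sum_{h=1}^J\chi(2^h)$ and $\chi(2)\ge1$.

Draw the polynomials independently and uniformly. By the Chernoff bound, the probability that some type $1\le h\le J$ occurs at least $2^h$ times is at most $\sum_{h\ge1}(e/8)^{2^h}<1/2$. Otherwise, for each such $h$, the values of $q_h$ at $0$ and at the distinct observed points are independent and uniform. The conditional law of the data then does not depend on $b$. The two mixture laws are thus within $1/2$ in total variation, and~\eqref{eq:two} gives $\mathcal R(n,K)\gtrsim\bar r(n)$. \qed

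\subsection{Proof of Theorem~\ref{thm:known}}

Let $F,F'\in\mathcal F$. The mixtures $\frac{1\pm s}2F+\frac{1\mp s}2F'$, for $0\le s\le1$, have means that differ by $s(\theta(F)-\theta(F'))$. If $p,p'$ are the densities of $QF,QF'$, the observed laws of these mixtures satisfy
\begin{equation}\label{eq:mix}
H^2\le s^2\int\frac{(p-p')^2}{p+p'}\le2s^2 .
\end{equation}
Hence $\omega_Q(\varepsilon)^2\ge\varepsilon/2$ for $\varepsilon\le1$.

Fix $\varepsilon\le1$, and put $\omega=\omega_Q(\varepsilon)$ and $\lambda=\varepsilon/\omega$. We claim that some function $\phi$ satisfies
\begin{equation}\label{eq:phi}
\sup_F\Big|\int\phi\,d(QF)-\theta(F)\Big|\le\frac94\,\omega,\qquad
\sup_F\Var_{QF}(\phi)\le\frac{9\omega^2}{2\varepsilon}.
\end{equation}
This is a version of the duality result of Polyanskiy and Wu (2019). We include a proof.

Let $\mu$ be the dominating measure. On the ball $\{|\phi|\le1/(2\lambda)\}$ of $L^\infty(\mu)$, which is weak$^*$ compact, define
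\[
\mathcal J(\phi;F,F',F'')=\theta(F)-\theta(F')-\int\phi\,(p-p')\,d\mu+\lambda\Var_{QF''}(\phi).
\]
This function is convex and lower semicontinuous in $\phi$, and concave in $(F,F',F'')$. The minimax theorem of Fan (1953) states that $\min_\phi\sup\mathcal J=\sup\min_\phi\mathcal J$ under these conditions.

Fix the three laws, and let $p''$ be the density of $QF''$. Put
\[
\Delta=\theta(F)-\theta(F'),\qquad D=\int\frac{(p-p')^2}{p+p'+p''}\,d\mu .
\]
The choice $\phi=(p-p')/\{2\lambda(p+p'+p'')\}$ gives $\mathcal J\le\Delta-D/(4\lambda)$. For $0\le s\le1$, the laws $(F+F'+F'')/3\pm s(F-F')/6$ belong to $\mathcal F$. Their means differ by $s\Delta/3$, and their observed laws satisfy $H^2\le s^2D/6$. Taking $s=\min\{1,\sqrt{6\varepsilon/D}\}$ yields $\Delta\le3\omega+3\omega\sqrt{D/(6\varepsilon)}$. Maximizing over $D$, we get
\[
\min_\phi\mathcal J\le3\omega+\frac{3\lambda\omega^2}{2\varepsilon}=\frac92\,\omega .
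\]
So a single $\phi$ has $\sup\mathcal J\le9\omega/2$. Its variance is at most $9\omega/(2\lambda)$, and its bias varies over $\mathcal F$ by at most $9\omega/2$. Adding a constant to $\phi$ gives~\eqref{eq:phi}.

With $\varepsilon=1/\ell$, the sample mean of $\phi$ shows that $r^*(\ell)\lesssim\omega_Q(1/\ell)^2$. With $\varepsilon=1/m$, we have $|\E[\phi(X)\mid Z]-\psi^*(Z)|\lesssim\omega$ and $\E[\phi(X)^2\mid Z]\lesssim m\omega^2+1\lesssim m\omega^2$. The block average of $f(Z_i)\phi(X_i)$ therefore has mean squared error $\lesssim\omega^2\|f\|^2$. Lemmas~\ref{lem:mom} and~\ref{lem:lower}, together with~\eqref{eq:double}, complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:km} and Corollary~\ref{cor}}

In a block of size $m$, let $W_i=\delta_i/(m\hat G(T_i))$ be the Kaplan--Meier weights. Let $\mathcal G$ be the $\sigma$-field generated by the $(T_i^*,Y_i,Z_i)$.

\begin{lemma}\label{lem:km}
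We have $\sum_iW_i\le1$ and $\E[W_i\mid\mathcal G]\le1/m$. If the $\varphi_i$ are $\mathcal G$-measurable and vanish when $G(T_i^*)=0$, then, with $0/0=0$,
\[
\E\Big[\Big(\sum_iW_i\varphi_i-\frac1m\sum_i\varphi_i\Big)^2\ \Big|\ \mathcal G\Big]\le\frac{18}{m^2}\sum_i\frac{\varphi_i^2}{G(T_i^*)} .
\]
\end{lemma}

\begin{proof}
We work conditionally on $\mathcal G$. Let $\Lambda=-\log G$, which is nondecreasing and left-continuous. Realize $C_i=\sup\{t:\Lambda(t)\le E_i\}$, with independent standard exponential variables $E_i$. Then $C_i\ge t$ if and only if $E_i\ge\Lambda(t)$. The weights do not depend on how tied censorings are ordered. They are therefore unchanged if we use the event times $S_i=\Lambda(T_i^*)$ and the censoring times $E_i$.

On this time scale, each subject at risk is censored at unit rate. Let $A(x)$ be the risk set at time $x$, $R(x)$ its size, and $\hat g(x)$ the Kaplan--Meier estimator of the censoring survival function just before $x$.

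Fix $i$ and a finite $x\le S_i$, and condition on $E_i\ge x$. Before $x$, the other subjects are censored at rate $R'=R-1$. We have $1/\hat g(x)=\prod(1+1/R')$, the product being over these censorings. For $a>0$, the process $e^{-ax}\prod(1+a/R')$ is a supermartingale: its compensated drift is zero while $R'\ge1$, and negative afterwards. The values of $R'$ in the product are distinct, and
\[
\prod_{y\ge1}\frac{(1+1/y)^2}{1+2/y}=2 .
\]
Taking $a=1$ and $a=2$, and multiplying by $\Prob(E_i\ge x)=e^{-x}$, we get
\begin{equation}\label{eq:moments}
\E\Big[\frac{\ind{E_i\ge x}}{\hat g(x)}\Big]\le1,\qquad
\E\Big[\frac{\ind{E_i\ge x}}{\hat g(x)^2}\Big]\le2e^x .
\end{equation}
The first inequality at $x=S_i$ gives $\E W_i\le1/m$. If $S_i=\infty$, then $W_i=0$.

Now follow the weights in time. Each subject starts with weight $1/m$ and has weight $1/(m\hat g(x))$ while at risk. It keeps its current weight when its event occurs. When it is censored, its weight is shared equally among the others at risk, or is lost if there are none. The final weights are the $W_i$, so $\sum_iW_i\le1$.

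Suppose that subject $j$ is censored at time $x$, with $R=R(x)\ge2$. The weighted sum of the $\varphi_i$ then jumps by
\[
\frac1{m\hat g(x)}\,\frac R{R-1}\,\big(\bar\varphi_{A(x)}-\varphi_j\big),
\]
where $\bar\varphi_{A(x)}$ is the average over the risk set. These possible jumps sum to zero over $j\in A(x)$, so they form a martingale. By~\eqref{eq:moments}, its terminal value has second moment at most
\[
\frac4{m^2}\sum_j\varphi_j^2\int_0^{S_j}\E\Big[\frac{\ind{E_j\ge x}}{\hat g(x)^2}\Big]dx\le\frac8{m^2}\sum_j\varphi_j^2e^{S_j}.
\]
There is at most one censoring with $R=1$, and its jump is $-\varphi_j/(m\hat g(x))$. By the same integral, its second moment is at most $2m^{-2}\sum_j\varphi_j^2e^{S_j}$. The lemma follows, since $e^{S_j}=1/G(T_j^*)$ and $(\sqrt8+\sqrt2)^2=18$.
\end{proof}

\paragraph{Upper bound.}
Put $\rho=\rho_G(m)$, and split $f(Z)Y=\varphi+\varphi'$, where $\varphi=f(Z)Y\ind{mG(T^*)\ge1}$. The block average in the algorithm is $\sum_iW_i(\varphi_i+\varphi_i')$.

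By the definition of $\rho$, we have $m^{-1}\E[\varphi^2/G(T^*)]\le\rho\|f\|^2$. Lemma~\ref{lem:km} and the variance of a sample mean show that $\sum_iW_i\varphi_i$ estimates $\E\varphi$ with root mean squared error at most $(\sqrt{18}+1)\sqrt\rho\,\|f\|$.

Next, $|\varphi'|\le\sqrt\rho\,|f(Z)|$. Hence $|\E\varphi'|\le\sqrt\rho\,\|f\|$. By the Cauchy--Schwarz inequality and the first two claims of Lemma~\ref{lem:km},
\[
\E\Big(\sum_iW_i\varphi_i'\Big)^2\le\rho\,\E\sum_iW_if(Z_i)^2\le\rho\|f\|^2 .
\]
The block average thus has mean squared error at most $64\rho_G(m)\|f\|^2$, and Lemma~\ref{lem:mom} applies. For recurrent events, Minkowski's inequality gives the same bound for the average of the $B$ responses.

\paragraph{Lower bound.}
Fix $t<\infty$. Let $F$ and $F'$ be the point masses at $T^*=t$ and $T^*=\infty$, with $Y=w(T^*)$, and let $\mathcal F$ consist of their mixtures. The two observed laws agree on $\{C<t\}$ and are mutually singular on its complement. The integral in~\eqref{eq:mix} therefore equals $2G(t)$. Taking $s^2=\min\{1,1/(2xG(t))\}$ gives
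\[
\omega_Q(1/x)^2\ge\tfrac12\,w(t)^2\min\{1,1/(xG(t))\}.
\]
Apply Lemma~\ref{lem:lower} with $x=n/\log K$, choosing $t$ to attain at least half of the supremum that defines $\rho_G(x)$. For recurrent events, use one event at $t$ against no event.

\paragraph{The corollary.}
Take $w(t)=(1-t/\tau)_+$ and multiply the regret by $\tau^2$. As $x\to\infty$, the quantity $x\rho_G(x)$ increases to $\sup_{t<\tau}w(t)^2/G(t)$, which gives the stated condition. If $G=w^a$, then for $x\ge1$,
\[
\rho_G(x)=\sup_{0<h\le1}\min\{h^2,h^{2-a}/x\}=x^{-\min(1,2/a)}. \qquad\qed
\]

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Andersen, P.~K., Hansen, M.~G. and Klein, J.~P. (2004). Regression analysis of restricted mean survival time based on pseudo-observations. \emph{Lifetime Data Anal.} 10.
\item Cwiling, A., Perduca, V. and Bouaziz, O. (2024). Pseudo-observations and super learner for the estimation of the restricted mean survival time. arXiv:2404.17211.
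\item Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.
\item Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
\item Dudoit, S. and van der Laan, M.~J. (2005). Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. \emph{Stat. Methodol.} 2.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39.
\item Ga\"iffas, S. and Guilloux, A. (2009). Learning and adaptive estimation for marker-dependent counting processes. arXiv:0909.5342.
\item Graw, F., Gerds, T.~A. and Schumacher, M. (2009). On pseudo-values for regression analysis in competing risks models. \emph{Lifetime Data Anal.} 15.
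\item Jacobsen, M. and Martinussen, T. (2016). A note on the large sample properties of estimators based on generalized linear models for correlated pseudo-observations. \emph{Scand. J. Stat.} 43.
\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37.
\item Kele\c{s}, S., van der Laan, M.~J. and Dudoit, S. (2004). Asymptotically optimal model selection method with right censored outcomes. \emph{Bernoulli} 10.
\item Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. \emph{Ann. Statist.} 9.
\item Lecu\'e, G. and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. \emph{Ann. Statist.} 42.
\item Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22.
\item Mendelson, S. (2019). An unrestricted learning procedure. \emph{J. ACM} 66.
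\item Munch, A. and Gerds, T.~A. (2024). The joint survival super learner: A super learner for right-censored data. arXiv:2405.17259.
\item Overgaard, M., Parner, E.~T. and Pedersen, J. (2017). Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. \emph{Ann. Statist.} 45.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Shamir, A. (1979). How to share a secret. \emph{Commun. ACM} 22.
\item Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} 23.
\item Tsybakov, A.~B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}. Springer.
\item van der Laan, M.~J. and Dudoit, S. (2003). Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator. U.C. Berkeley Biostatistics Working Paper 130.
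\item van der Laan, M.~J., Polley, E.~C. and Hubbard, A.~E. (2007). Super learner. \emph{Stat. Appl. Genet. Mol. Biol.} 6.
\item Westling, T., Luedtke, A., Gilbert, P.~B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Amer. Statist. Assoc.} 119.
\end{list}

\end{document}
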